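# Sensitivity of the General Capacity Problem with Analytic Data on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal value of the general capacity problem responds to the tolerances of the relaxed cutting plane method, when the data are real analytic and both index sets are intervals. The kernel may have infinite rank. If the primal and dual problems are feasible, the value is piecewise analytic along every line of positive tolerances, except that its breakpoints may accumulate at two points. If some feasible measure satisfies its constraint strictly at a single point, the same holds along lines of coercive costs, and nearly feasible measures of bounded mass obey a Hölder error bound with an explicit exponent. Examples show that the number two and the exponent are best possible, and that the last two results fail without the one-point condition.

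**Keywords:** capacity problem, infinite linear programming, parametric programming, error bound, facial reduction

## 1. Introduction

Let $X=Y=[-1,1]$. Denote by $M^+(X)$ and $M^+(Y)$ the cones of finite nonnegative Borel measures, with the total variation norm. For a kernel $\phi$ on $X\times Y$, put
$$A\mu(x)=\int_Y\phi(x,y)\,d\mu(y),\qquad A^*\nu(y)=\int_X\phi(x,y)\,d\nu(x).$$
Given functions $f$ on $Y$ and $g$ on $X$, the general capacity problem [2] and its dual are
$$(GCAP)\qquad \text{Minimize}\int_Y f\,d\mu\quad\text{subject to}\quad A\mu\ge g\ \text{ on }X,\quad \mu\in M^+(Y),\tag{1.1}$$
$$(DGCAP)\qquad \text{Maximize}\int_X g\,d\nu\quad\text{subject to}\quad A^*\nu\le f\ \text{ on }Y,\quad \nu\in M^+(X).\tag{1.2}$$
Changing signs and transposing the kernel puts (1.2) in the form (1.1). Throughout the paper, $\phi$, $f$ and $g$ are *analytic*, that is, they extend holomorphically to complex neighborhoods of their domains.

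The relaxed cutting plane algorithm of Wu, Fang and Lin [17] stops when the primal constraints hold up to a tolerance $\delta$ and the dual constraints up to a tolerance $\Delta$. Its convergence is analyzed for analytic data on an interval. However, the estimate of its final error [17, theorem 3.5] makes no use of analyticity and rests on assumptions of Slater type. This leads to our question: *what does analyticity alone say about the dependence of the optimal value on the tolerances and on the cost?*

Much is known in finite dimensions. Sturm [15] used the facial reduction of Borwein and Wolkowicz [5] to obtain Hölder error bounds for semidefinite systems without a Slater point, and Lourenço [12] extended them to other cones. Tsuchiya et al. [16] studied the simultaneous relaxation of a primal and a dual semidefinite program. Ashkenazi-Golan, Solan and Zseleva [3] characterized the values of matrix games that depend polynomially on a parameter. Bolte, Gaubert and Vigeral [4] proved definability of the value for definable games with separable or convex payoffs. They also found a semialgebraic game whose value is not semialgebraic, although it is still subanalytic.

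These positive results rely on finitely many variables or on a bound for the number of atoms. Neither is available for (1.1), since optimal measures for analytic kernels can have infinite support (Glicksberg and Gross [9], Karlin [10]). Error bounds for general infinite linear programs, such as those of Mohajerin Esfahani et al. [13], assume a regularity condition. To our knowledge, the following results are new for kernels of infinite rank.

1. If (1.1) and (1.2) are feasible, then along any line in the open quadrant $\delta,\Delta>0$ the breakpoints of the relaxed value have at most two accumulation points in that quadrant (theorem 3.4).
2. If one feasible measure is strictly feasible at one point, then a measure of bounded mass that violates the constraints by at most $\delta$ is within $O(\delta^\alpha)$ of the feasible set in the bounded Lipschitz norm. The exponent $\alpha$ is explicit and sharp (theorem 3.1).
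3. Under the same condition, in any finite dimensional affine family of coercive costs, the value is affine on one convex set and locally subanalytic elsewhere (theorem 3.5).

Two ideas are borrowed. Section 2 adapts the reduction and error accounting of [5,15] to the cones of nonnegative functions and measures. The count of atoms in lemma 3.3 follows the extreme point arguments of Anderson and Lewis [1] and Lai and Wu [11].

Section 2 introduces the one-point condition and the reduction. The main results are proved in section 3. Section 4 gives examples showing their sharpness, and section 5 concludes.

## 2. Proposed condition and reduction

The *slack* of $\mu\in M^+(Y)$ is $s_\mu=A\mu-g$. We call $\mu$ *$\delta$-feasible* if $s_\mu\ge-\delta$ on $X$, and an *equalizer* if $s_\mu\equiv0$. In place of Slater's condition we propose the following.

**One-point condition.** There are a feasible $\mu$ and a point $x\in X$ with $s_\mu(x)>0$.

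Note that a feasible problem violates this condition only when its constraint is equivalent to the integral equation $A\mu=g$.

We shall often use a consequence of Hurwitz's theorem:

**(H)** If a family of holomorphic functions on a connected neighborhood of $[-1,1]$ is compact for locally uniform convergence and omits the zero function, then its members have a bounded number of zeros in $[-1,1]$, counted with multiplicity.

Integration against an analytic kernel maps a weak\* compact set of measures onto a compact family of holomorphic functions.

Assume the one-point condition for the rest of this section. The feasible slacks then have finitely many common zeros $x_1,\dots,x_p$. Let $k_i$ be the least order to which a feasible slack vanishes at $x_i$. It is even if $x_i$ is interior. The order of a sum of nonnegative functions is the least of their orders. Hence an average of finitely many feasible measures gives a feasible $\bar\mu$ whose slack vanishes exactly at the $x_i$, with orders $k_i$. Put
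$$w(x)=\prod_i|x-x_i|^{k_i},\qquad d=\sum_{|x_i|<1}\frac{k_i}{2}+\sum_{|x_i|=1}k_i .$$
The function $w$ is a polynomial on $X$, and $d$ is at most the number of zeros, with multiplicity, of any nonzero feasible slack.

Let $\mathcal H$ be the span of the functions $\partial_x^j\phi(x_i,\cdot)$ with $0\le j<k_i$. Let $m$ be the largest order of a zero in $Y$ of a nonzero nonnegative member of $\mathcal H$, with $m=1$ if there is no such zero. It is finite by (H), applied to the unit sphere of $\mathcal H$. Our exponent is
$$\alpha=\frac{1}{2^d\,m}.\tag{2.1}$$

If $v$ is a polynomial of degree $n$ with all its zeros in $X$, every analytic $s$ has a unique decomposition
$$s=v\,Q_vs+R_vs,$$
with $Q_vs$ analytic and $R_vs$ a polynomial of degree less than $n$. The remainder is a Hermite interpolant and the quotient is a multiple of a divided difference. Therefore
$$\|Q_vs\|_{C^j}+\|R_vs\|_\infty\le C_j\|s\|_{C^{n+j}}.\tag{2.2}$$

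**Lemma 2.1.** Let $x_0\in X$. Put $e(x)=(x-x_0)^2$ if $x_0$ is interior, and $e(x)=|x-x_0|$ otherwise. For every $B$ there is $C$ with the following property. If $q$ is analytic, $\|q\|_{C^4}\le B$, $\eta>0$, $q\ge-\eta$ on $X$ and $q(x_0)\le\eta$, then
$$\|R_eq\|_\infty\le C\sqrt\eta,\qquad Q_eq\ge-C\sqrt\eta\ \text{ on }X.$$

*Proof.* By (2.2), the remainder is bounded and $q_1=Q_eq$ is bounded in $C^2$, so we may assume $\eta\le1$. Use the coordinate $t=x-x_0$.

If $x_0$ is an endpoint, then $R_eq=q(x_0)$ and $q_1(t)\ge-2\eta/|t|$. This gives the claim for $|t|\ge\sqrt\eta$, and the Lipschitz bound on $q_1$ gives it for the remaining $t$.

Let $x_0$ be interior, at distance $\rho$ from the boundary, and put $a=q'(x_0)$. Then
$$0\le2\eta+at+t^2q_1(t).\tag{2.3}$$
Taking $t=\pm\rho\sqrt\eta$ gives $|a|\le C\sqrt\eta$, which bounds $R_eq$.

Suppose that $q_1$ attains a negative minimum $-\gamma$ at $t_0$. If $|t_0|\ge\rho/2$, then (2.3) gives $\gamma\le C\sqrt\eta$. Otherwise $q_1'(t_0)=0$, so
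$$q_1(t)\le-\gamma+L(t-t_0)^2,$$
where $L$ depends only on $B$ and $\rho$ and is taken so large that $\sqrt{\gamma/(2L)}\le\rho/2$. Move $t_0$ away from $0$ by $\sqrt{\gamma/(2L)}$ to obtain $t_1$, and put $\theta=\gamma/(16Lt_1^2)\le1$. Then
$$q_1(t_1)\le-\gamma/2,\qquad q_1(-\theta t_1)\le4Lt_1^2.$$
Adding (2.3) at $t_1$ to $\theta^{-1}$ times (2.3) at $-\theta t_1$ eliminates $a$:
$$0\le\frac{4\eta}{\theta}-\frac{\gamma t_1^2}{2}+4L\theta t_1^4=t_1^2\Big(\frac{64L\eta}{\gamma}-\frac\gamma4\Big).$$
Thus $\gamma^2\le256L\eta$. □

Below we use the convention $\operatorname{dist}(y,\emptyset)=1$.

**Theorem 2.2.** Assume the one-point condition, and write $q_\mu=Q_ws_\mu$ and $r_\mu=R_ws_\mu$. There is a set $Z\subset Y$, either finite or equal to $Y$, which carries every feasible measure and has the following properties.

(i) Let $W$ be the span of $\{r_\mu:\mu\in M^+(Z)\}$. There are $\varepsilon_0,B>0$ such that every $r\in W$ with $\|r\|_\infty\le\varepsilon_0$ equals $r_\mu$ for some $\mu\in M^+(Z)$ with $\|\mu\|\le B$ and $q_\mu\ge\varepsilon_0$.

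(ii) For every $M^*$ there is $C$ such that, for $0<\delta\le1$, all $\delta$-feasible $\mu$ with $\|\mu\|\le M^*$ satisfy
$$\|r_\mu\|_\infty\le C\delta^\alpha,\qquad q_\mu\ge-C\delta^\alpha,\qquad\int_Y\operatorname{dist}(y,Z)\,d\mu\le C\delta^\alpha.\tag{2.4}$$

*Proof.* Call a triple $(v,Z,\beta)$ *admissible* if:

- $v=\prod_i|x-x_i|^{l_i}$, where $0\le l_i\le k_i$ and $l_i$ is even at interior points;
- $Z$ is finite or equal to $Y$, and carries every feasible measure;
- property (ii) holds with $v,\beta$ in place of $w,\alpha$.

The triple $(1,Y,1)$ is admissible. Given an admissible triple, let $q_\mu,r_\mu$ refer to division by $v$, put $I=\{i:l_i<k_i\}$, and consider the finite dimensional convex set
$$D=\big\{\big(r_\mu,\,(q_\mu(x_i)-u_i)_{i\in I}\big):\ \mu\in M^+(Z),\ u_i\ge0\big\}.$$
Every feasible $\mu$ has $r_\mu=0$ and $q_\mu(x_i)=0$ for $i\in I$. In particular, $0\in D$.

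Suppose first that $0$ is not in the relative interior of $D$. Then some linear functional $(r,z)\mapsto c(r)-\sum_I\lambda_iz_i$ is nonnegative on $D$ and not identically zero there [14, theorem 11.6]. Necessarily $\lambda_i\ge0$. For some $h\in\mathcal H$ and $b\in\mathbb R$ we have
$$c(r_\mu)-\sum_I\lambda_iq_\mu(x_i)=\int h\,d\mu-b\qquad\text{for all }\mu\in M^+(Y).$$
Nonnegativity on $M^+(Z)$ gives $h\ge0$ on $Z$ and $b\le0$. Taking $\mu=\bar\mu$ gives $b=\int h\,d\bar\mu\ge0$. Hence
$$\int h\,d\mu+\sum_I\lambda_iq_\mu(x_i)=c(r_\mu)\qquad\text{for all }\mu\in M^+(Y).\tag{2.5}$$
Let $\mu$ be as in (ii). There are two cases.

*Case 1: some $\lambda_i>0$.* Since $h$ is Lipschitz and nonnegative on $Z$, we have $\int h\,d\mu\ge-C\delta^\beta$. So (2.5) gives $q_\mu(x_i)\le C\delta^\beta$. By (2.2), lemma 2.1 applies to $q_\mu$ at $x_i$. Since
$$s_\mu=ve\,Q_eq_\mu+(v\,R_eq_\mu+r_\mu),$$
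the triple $(ve,Z,\beta/2)$ is admissible.

*Case 2: all $\lambda_i=0$.* Now $h$ does not vanish identically on $Z$, so $Z'=\{y\in Z:h(y)=0\}$ is a finite proper subset of $Z$. By (2.5), it carries every feasible measure, and $\int h\,d\mu\le C\delta^\beta$.

If $Z=Y$, then $\operatorname{dist}(y,Z')^m\le Ch(y)$. By Hölder's inequality, $(v,Z',\beta/m)$ is admissible.

If $Z$ is finite, let $z$ be a point of $Z$ nearest to $y$. Then
$$\operatorname{dist}(y,Z')\le|y-z|+Ch(z)\le C'\operatorname{dist}(y,Z)+Ch(y),$$
so $(v,Z',\beta)$ is admissible.

Repeat this step. Case 1 occurs at most $d$ times. Case 2 occurs finitely often, and at most once with $Z=Y$. We therefore reach an admissible triple with $\beta\ge\alpha$ for which $0$ is in the relative interior of $D$.

For this triple $I$ is empty. Otherwise $(0,-\mathbf 1)\in D$, and hence $(0,\varepsilon\mathbf 1)\in D$ for some $\varepsilon>0$. Thus some $\mu\in M^+(Z)$ has $r_\mu=0$ and $q_\mu(x_i)>0$ for all $i\in I$. These points are the only zeros of $q_{\bar\mu}\ge0$. For small $\theta>0$, the slack of $(1-\theta)\bar\mu+\theta\mu$ is then $v$ times a positive function, contradicting the definition of the $k_i$.

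So $v=w$, and (ii) holds. For (i), choose finitely many $\mu^j\in M^+(Z)$ such that the convex hull of their remainders is a neighborhood of $0$ in $W$. Replace each by $(1-\theta)\bar\mu+\theta\mu^j$ with $\theta>0$ small. Since $r_{\bar\mu}=0$ and $q_{\bar\mu}>0$, convex combinations of the new measures give (i). □

When $Z=Y$, the reduction also supplies multipliers. For $c\in W^*$ and $\nu\in M^+(X)$, put
$$\Lambda_{c,\nu}(s)=c(R_ws)+\int_XQ_ws\,d\nu,\qquad\Phi_{c,\nu}(y)=\Lambda_{c,\nu}\big(\phi(\cdot,y)\big).$$
Taking $\mu=0$ and point masses in the definition of $W$ shows that $\Lambda_{c,\nu}$ is defined on $g$ and on every $\phi(\cdot,y)$.

**Lemma 2.3.** Assume that the one-point condition holds, that $Z=Y$, and that the optimal value $V$ of (1.1) is finite. Then there are $c\in W^*$ and $\nu\in M^+(X)$ with
$$\Phi_{c,\nu}\le f,\qquad\Lambda_{c,\nu}(g)=V,\qquad\varepsilon_0(\|c\|+\|\nu\|)\le B\|f\|_\infty-V.$$
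Every optimal measure is carried by the zeros of $f-\Phi_{c,\nu}$.

*Proof.* On $W\times C(X)$ define the convex function
$$\Psi(r,u)=\inf\Big\{\int f\,d\mu:\ \mu\in M^+(Y),\ r_\mu=r,\ q_\mu\ge u\Big\}.$$
We have $\Psi(0,0)=V$. By theorem 2.2(i), $\Psi\le B\|f\|_\infty$ when $\|r\|_\infty,\|u\|_\infty\le\varepsilon_0$. A convex function that is finite at a point and bounded above near it has a subgradient there [8, chapter I]. A subgradient $(c,\nu)$ at the origin obeys the stated norm bound, and $\nu\ge0$ because $\Psi$ is nondecreasing in $u$.

The subgradient inequality at $(r_\mu,q_\mu)$ gives
$$\int(f-\Phi_{c,\nu})\,d\mu\ge V-\Lambda_{c,\nu}(g)\qquad\text{for all }\mu\in M^+(Y).$$
Hence $\Phi_{c,\nu}\le f$ and $\Lambda_{c,\nu}(g)\ge V$. For feasible $\mu$,
$$\int f\,d\mu=\Lambda_{c,\nu}(g)+\int(f-\Phi_{c,\nu})\,d\mu+\int q_\mu\,d\nu,$$
and the last two terms are nonnegative. The remaining claims follow. □

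Note that under Slater's condition the reduction stops at once, with $w=1$ and $Z=Y$. Lemma 2.3 is then the usual strong duality theorem.

## 3. Analysis of the optimal value

We begin with tolerances that tend to zero. Distances are measured in the bounded Lipschitz norm
$$\|\mu\|_*=\sup\Big\{\int u\,d\mu:\ |u|\le1,\ \operatorname{Lip}u\le1\Big\}.$$

**Theorem 3.1.** Assume the one-point condition, and let $\alpha$ be given by (2.1). For every $M^*$ there is $C$ such that, for $0<\delta\le1$, every $\delta$-feasible $\mu$ with $\|\mu\|\le M^*$ satisfies $\|\mu-\hat\mu\|_*\le C\delta^\alpha$ for some feasible $\hat\mu$.

*Proof.* Let $\mu_1$ be the image of $\mu$ under a measurable nearest point map onto $Z$, with $\mu_1=0$ if $Z$ is empty. By (2.4), $\|\mu-\mu_1\|_*\le C\delta^\alpha$. By (2.2), $r_\mu$ and $q_\mu$ are Lipschitz in $\mu$, from the norm $\|\cdot\|_*$ to the uniform norm. So for some $\eta=C\delta^\alpha>0$,
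$$\|r_{\mu_1}\|_\infty\le\eta,\qquad q_{\mu_1}\ge-\eta.$$
Put $\theta=\eta/\varepsilon_0$, and let $\mu_2$ be given by theorem 2.2(i) for $r=-r_{\mu_1}/\theta$. The measure $\hat\mu=(\mu_1+\theta\mu_2)/(1+\theta)$ has $r_{\hat\mu}=0$ and $q_{\hat\mu}\ge0$, so it is feasible. Finally, $\|\hat\mu-\mu_1\|\le\theta(M^*+B)$. □

Call $f$ *coercive* if $\int f\,d\gamma>0$ for every probability measure $\gamma$ with $A\gamma\ge0$. Positive costs are coercive, and all costs are coercive when the feasible set is nonempty and bounded. By weak\* compactness, the coercive costs form an open convex set in $C(Y)$.

For coercive $f$, the inequalities $A\mu\ge-C$ and $\int f\,d\mu\le C$ bound $\|\mu\|$, locally uniformly in $f$. Otherwise a weak\* limit of the measures $\mu/\|\mu\|$ would violate the definition. In particular, a feasible problem with coercive cost has an optimal solution.

**Corollary 3.2.** Assume the one-point condition, and let (1.1) have an optimal solution, with value $V$. Let $0<\delta\le1$, and let $\mu\in M^+(Y)$ and $\nu\in M^+(X)$ satisfy $\|\mu\|\le M^*$ and
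$$A\mu\ge g-\delta,\qquad A^*\nu\le f+\delta,\qquad\int f\,d\mu-\int g\,d\nu\le\delta.\tag{3.1}$$
Then $|\int f\,d\mu-V|\le C\delta^\alpha$, where $C$ depends only on the data and $M^*$. For coercive $f$, solvability and a bound on $\|\mu\|$ are automatic.

*Proof.* Theorem 3.1 gives $\int f\,d\mu\ge V-C\delta^\alpha$. If $\mu^*$ is optimal, then
$$\int f\,d\mu\le\delta+\int A\mu^*\,d\nu\le V+\delta(1+\|\mu^*\|).$$
This inequality does not use $M^*$, so it also bounds $\|\mu\|$ when $f$ is coercive. □

Note that (3.1) holds whenever the algorithm of [17] stops, by its step 3 and its conditions (2.8) and (2.9).

We next turn to the shape of the value function. We use the following facts [6,7]. Sets defined by first order formulas from polynomials and from analytic functions restricted to compact boxes are globally subanalytic. We call a function *subanalytic* if its graph is such a set. A continuous subanalytic function on a compact interval is analytic outside a finite set, and has convergent one-sided Puiseux expansions at the exceptional points. A *breakpoint* of a function of one variable is a point at which it is not analytic.

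**Lemma 3.3.** Fix $\phi$, and let analytic data $f_t,g_t$ depend affinely on $t$ in a compact box $\Theta\subset\mathbb R^n$. Suppose that the optimal sets of (1.1) are nonempty and lie in a common ball $\|\mu\|\le M^*$.

(i) If no problem of the family has an equalizer, then there is $N$ such that each has an optimal solution supported on at most $N$ points.

(ii) Whenever such an $N$ exists, the optimal value is subanalytic on $\Theta$.

*Proof.* By (H), the functions $A\mu-g_t$ with $t\in\Theta$, $\mu\ge0$ and $\|\mu\|\le M^*$ have at most $N$ zeros, for some $N$. An optimal set is weak\* compact and convex, so it has an extreme point $\mu$. Denote its slack by $s$.

Suppose that $\mu$ has more than $N$ support points. Then there are $N+1$ disjoint Borel sets of positive measure. Some nonzero linear combination $u$ of their indicators makes $A(u\mu)$ vanish at each zero of $s$ to at least the same order, since this imposes at most $N$ linear conditions. Then $|A(u\mu)|\le Cs$, so $(1\pm\varepsilon u)\mu$ are feasible for small $\varepsilon$. Their average is optimal, so both are optimal. This contradicts extremality and proves (i).

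For (ii), the value equals
$$\min\Big\{\sum_{j=1}^Nu_jf_t(y_j):\ u\in[0,M^*]^N,\ y\in Y^N,\ \sum_{j=1}^Nu_j\phi(x,y_j)\ge g_t(x)\ \ \forall x\in X\Big\},$$
which is a first order definition. □

Let $V(\delta,\Delta)$ be the optimal value of (1.1) with $g-\delta$ and $f+\Delta$ in place of $g$ and $f$. The next theorem does not need the one-point condition.

**Theorem 3.4.** Suppose that (1.1) and (1.2) are feasible. There are relatively closed intervals $J_1,J_2\subset(0,\infty)$, possibly empty or degenerate, such that:

(i) on $J_1\times J_2$, $V(\delta,\Delta)$ has the form $c_0+c_1\delta+c_2\Delta+c_3\delta\Delta$;

(ii) $V$ is subanalytic near every other point of $(0,\infty)^2$.

Consequently, the breakpoints of $V$ along any line have at most two accumulation points in $(0,\infty)^2$.

*Proof.* Let $\mu^\circ$ and $\nu^\circ$ be feasible for (1.1) and (1.2). For $\delta,\Delta>0$ they are Slater points of the relaxed problems. By lemma 2.3, applied to each, both relaxed problems are solvable and have the same value. An optimal $\mu$ satisfies
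$$\Delta\|\mu\|+\int(g-\delta)\,d\nu^\circ\le\int(f+\Delta)\,d\mu\le\int(f+\Delta)\,d\mu^\circ.$$
So the primal optimal sets are locally uniformly bounded, and by symmetry so are the dual ones. The finite function $V$ is convex in $\delta$ and concave in $\Delta$, hence continuous [14, theorem 35.1].

Let $J_1^0$ be the set of $\delta>0$ for which $A\mu_\delta=g-\delta$ for some $\mu_\delta\ge0$. Let $J_2^0$ be the set of $\Delta>0$ for which $A^*\nu_\Delta=f+\Delta$ for some $\nu_\Delta\ge0$. Both sets are convex. Let $J_1,J_2$ be their closures in $(0,\infty)$.

On $J_1^0\times J_2^0$, the two equalizers have the same objective value $\int A\mu_\delta\,d\nu_\Delta$. Hence
$$V(\delta,\Delta)=\int(f+\Delta)\,d\mu_\delta=\int(g-\delta)\,d\nu_\Delta.$$
Thus $V$ is affine there in each variable separately, and (i) follows by continuity.

Near a point outside $J_1\times J_2$, either the primal problems or the dual problems have no equalizer. Lemma 3.3, applied to that side, gives (ii).

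Finally, a line meets $J_1\times J_2$ in an interval. Breakpoints can accumulate only at the ends of that interval. □

For perturbations of the cost alone there may be no Slater point. The one-point condition takes its place.

**Theorem 3.5.** Assume the one-point condition. Let $f_t=f_0+\sum_{i=1}^nt_if_i$ with analytic $f_i$. Let $U\subset\mathbb R^n$ be the open convex set on which $f_t$ is coercive, and let $V(t)$ be the optimal value. There is a relatively closed convex set $E\subset U$, possibly empty, such that:

(i) $V$ is affine on $E$;

(ii) near each point of $U\setminus E$, there are optimal solutions supported on a bounded number of points, and $V$ is subanalytic.

In particular, for $n=1$ the breakpoints of $V$ have at most two accumulation points in $U$.

*Proof.* On $U$ the optimal sets are nonempty and locally uniformly bounded, and $V$ is concave and continuous. If $Z$ is finite, or if there is no equalizer, lemma 3.3 gives the result with $E=\emptyset$.

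Suppose that $Z=Y$ and that $\mu_0$ is an equalizer. The set
$$E^0=\{t\in U:\ f_t=\Phi_{c,\nu}\text{ for some }c\in W^*,\ \nu\in M^+(X)\}$$
is convex. Let $E$ be its closure in $U$. For $t\in E^0$ and feasible $\mu$,
$$\int f_t\,d(\mu-\mu_0)=\Lambda_{c,\nu}(s_\mu)=\int q_\mu\,d\nu\ge0.$$
So $V(t)=\int f_t\,d\mu_0$ on $E^0$, and hence on $E$.

Let $\Theta$ be a compact box in $U\setminus E$. For $t\in\Theta$, the multipliers of lemma 2.3 satisfy a common bound $\|c\|+\|\nu\|\le C$. The family
$$\{f_t-\Phi_{c,\nu}:\ t\in\Theta,\ \nu\ge0,\ \|c\|+\|\nu\|\le C\}$$
is a compact family of holomorphic functions near $Y$. It omits zero because $\Theta$ does not meet $E^0$. By (H) and lemma 2.3, the optimal measures have a bounded number of support points. Lemma 3.3(ii) completes the proof. □

## 4. Examples

Let $T_n$ be the Chebyshev polynomials and $\pi_\infty$ the arcsine law on $[-1,1]$. For $j\ge1$ put $\tau_j=T_{3^j}$ and $a_j=\exp(-4^j)$, so that $\sum a_j<1/50$.

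**Example 4.1 (two accumulation points occur).** Put $\theta_j=1-2^{-j}$ and $h=\sum a_j\theta_j\tau_j$, and take
$$\phi(x,y)=1+\sum_ja_j\tau_j(x)\tau_j(y),\qquad g=1,\qquad f_t=1+th,\quad|t|\le10.$$
These functions are entire, and positive on their domains. Let $S_k=\sum_{j\ge k}a_j$ and $S_k'=\sum_{j\ge k}a_j\theta_j$, with $S_\infty=S'_\infty=0$. We claim that
$$V(t)=\min_{1\le k\le\infty}\ell_k(t),\qquad\ell_k(t)=\frac{1-|t|S_k'}{1-S_k}.\tag{4.1}$$

The $\tau_j$ are odd, so by symmetry we may assume $t\ge0$. Let $\pi_k$ be the law of $\cos(2\pi l/3^k)$, with $l$ uniform on $\{1,\dots,3^k\}$. Then $\int\tau_j\,d\pi_k$ is $0$ for $j<k$ and $1$ for $j\ge k$. The reflection of $\pi_k$ in the origin, divided by $1-S_k$, is therefore feasible and has cost $\ell_k(t)$.

Conversely, let $v>0$ be the minimum in (4.1). The sequence $\min(v,t\theta_j)$ is nondecreasing and lies in $[0,v]$. So some mixture $\nu$ of the $\pi_k$, $k\le\infty$, has mass $v$ and $\int\tau_j\,d\nu=\min(v,t\theta_j)$. Let $k$ be the first index with $t\theta_k>v$, or $k=\infty$ if there is none. Then
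$$A^*\nu-f_t\le v-1+\sum_{j\ge k}a_j(t\theta_j-v)=(1-S_k)\big(v-\ell_k(t)\big)\le0.$$
Thus $\nu$ is dual feasible with value $v$, which proves (4.1).

For finite $k$ we have $S_k'<S_k$, and $S_k'/S_k\to1$. Hence $V=1$ on $[-1,1]$ and $V<1$ outside. Since $\ell_k\to1$ uniformly, $V$ is locally piecewise linear for $|t|>1$. No $\ell_k$ agrees with $V$ on an interval $(1,1+\varepsilon)$, because $\ell_k(1)>1$ for finite $k$. So the corners of $V$ accumulate at both $1$ and $-1$.

The same phenomenon occurs in theorem 3.4. Put $u=1+10h$, and take the kernel $\phi(x,y)/u(y)$, the cost $(1-10h)/u$ and $g=2$. Rescaling the measure by $u$ shows that, for $0<\delta=\Delta<2$, the relaxed value is
$$(2-\delta)(1+\delta)\,V\Big(10\,\frac{\delta-1}{\delta+1}\Big).$$
Its corners accumulate at $9/11$ and $11/9$.

Note that $1/V(t)$ is the value of the analytic game with payoff $\phi(x,y)/f_t(y)$, in which $y$ maximizes. Having infinitely many isolated corners, this value is not definable in any o-minimal structure, in contrast with the example of [4].

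**Example 4.2 (the exponent is sharp).** Let $d\ge1$ and $m\ge2$. Choose distinct interior points $x_1,\dots,x_d$ of $X$, and distinct interior points $z_l^\pm$, $1\le l<d$, of $Y$. Put
$$P(y)=\prod_l(y-z_l^+)^2(y-z_l^-)^2,\qquad\psi_0=0,\qquad\psi_d=(1+y)^mP,\qquad f=-(1+y)P.$$
For $1\le i<d$, choose polynomials $\psi_i$ with $\psi_i(z_i^\pm)=\pm1$ that vanish at $-1$ and at all other $z_l^\pm$. Let $g=-\prod_i(x-x_i)^2$, and let $\phi$ be the polynomial of degree less than $2d$ in $x$ with
$$\phi(x_i,\cdot)=\psi_{i-1},\qquad\partial_x\phi(x_i,\cdot)=\psi_i.$$

Writing $u_i=\int\psi_i\,d\mu$, we have $s_\mu(x_i)=u_{i-1}$ and $s_\mu'(x_i)=u_i$. Feasibility forces $u_1=\dots=u_d=0$ in turn, as in the chain example of Sturm [15]. So every feasible measure has slack $-g$ and cost $0$, and $\mu=0$ is feasible. The nonnegative members of $\mathcal H$ are multiples of $\psi_d$. Thus $d$ and $m$ are the invariants of section 2.

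For small $u_1,\dots,u_d$, the slack is positive outside fixed neighborhoods of the $x_i$. Near $x_i$, for a constant $c_0>0$,
$$s_\mu(x_i+t)\ge u_{i-1}+u_it+c_0t^2\ge u_{i-1}-\frac{u_i^2}{4c_0}.$$
So the values $u_i=\min(1,4c_0)\,\delta^{2^{-i}}$, $1\le i\le d$, give $\delta$-feasibility for small $\delta$. They are realized by a unit atom at $-1+\varepsilon$, where $\psi_d(-1+\varepsilon)=u_d$, together with small atoms at the $z_l^\pm$. Here $\varepsilon$ has order $\delta^{1/(2^dm)}$, and the cost has order $-\varepsilon$. Hence the exponent in theorem 3.1 cannot be increased.

For $m=1$, use $d$ pairs $z_l^\pm$, choose $\psi_d$ like the other $\psi_i$, omit the unit atom, and take $f=-\psi_d$.

**Example 4.3 (the one-point condition is needed).** Any countable system of equations $\int P_n\,d\mu=b_n$, $n\ge1$, with polynomials $P_n$, is equivalent to a constraint of the form (1.1). Indeed, put
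$$\phi(x,y)=\sum_nc_nT_n(x)P_n(y),\qquad g=\sum_nc_nb_nT_n,$$
where the $c_n>0$ decrease fast enough for these functions to be entire. Every slack has mean zero under $\pi_\infty$. So it is nonnegative only if it vanishes, which means that all the equations hold.

*(a) No rate holds.* Take the equations $\int d\mu=1$ and $\int T_n\,d\mu=0$, $n\ge1$, in this order, and let $f=\sum_{n\ge1}T_n/n!$. The only feasible measure is $\pi_\infty$, with cost $0$. The probability measure $(1-T_n)\pi_\infty$ is $c_{n+1}$-feasible and has cost $-1/(2\,n!)$. Given any positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, choose $c_{n+1}$ with $\omega(c_{n+1})\le1/(n\cdot n!)$. Then the error is not $O(\omega(\delta))$.

*(b) Every Lipschitz concave function $G$ on $[0,1]$ is a value function.* For large $L$, the set
$$K=\{p\in[-L,L]^2:\ p_1+tp_2\ge G(t)\ \ \forall t\in[0,1]\}$$
is a convex body with $\min_K(p_1+tp_2)=G(t)$. Let $p^\circ$ be an interior point of $K$, and let a continuous $\gamma:Y\to\mathbb R^2$ trace the boundary of the polar of $K-p^\circ$. The signed measure
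$$d\mu_p=\big(1-\langle p-p^\circ,\gamma(y)\rangle\big)\,dy$$
is nonnegative exactly when $p\in K$.

Assign to each polynomial $P$ the affine function $p\mapsto\int P\,d\mu_p$. This linear map is onto, because $1,\gamma_1,\gamma_2$ are linearly independent. Choose preimages $e_0,e_1,e_2$ of $1,p_1,p_2$. Impose $\int e_0\,d\mu=1$, and $\int P\,d\mu=0$ for all $P$ in a basis of the null space of the map. Any solution has the same moments as some $\mu_p$, so the feasible set is $\{\mu_p:p\in K\}$. It is bounded, and the cost $e_1+te_2$ has optimal value $G(t)$.

Note that adding $\xi^2$ to the slack, for a second index $\xi\in[-1,1]$, restores the one-point condition without changing the feasible set. So theorems 3.1 and 3.5 do not extend to a square $X$.

**Example 4.4 (the kernel must be fixed).** Let $(t_j)$ be dense in $(0,1)$, let $1\ge\varepsilon_j\downarrow0$, and put $p_j(t)=(t-t_j)^2+\varepsilon_j^2$. For $t\in[0,1]$ take
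$$\phi_t(x,y)=1+\sum_ja_jp_j(t)\tau_j(x)\tau_j(y),\qquad f=g=1+\sum_ja_j4^{-j}\varepsilon_j^2\tau_j.$$
The data are positive and analytic in all variables. The nonnegative measure $\big(1+2\sum_j4^{-j}\varepsilon_j^2\tau_j/p_j(t)\big)\pi_\infty$ is an equalizer for both problems. With $\kappa_j=16^{-j}a_j$, it follows that
$$V(t)=1+\sum_j\frac{\kappa_j\varepsilon_j^4}{p_j(t)}.$$

Take the central fourth difference at $t_j$ with step $\varepsilon_j$. The $j$th term contributes $\frac{12}{5}\kappa_j\varepsilon_j^2$. The later terms contribute at most $16\varepsilon_j^2\sum_{i>j}\kappa_i\le\kappa_j\varepsilon_j^2$ in absolute value. The earlier terms contribute $O(\varepsilon_j^4)$, with a constant independent of $\varepsilon_j$. Choosing the $\varepsilon_j$ small in turn makes the fourth difference quotient exceed $j$. Thus $V$ is not of class $C^4$ on any interval.

## 5. Conclusion

For analytic data on intervals, equalizers are the only obstacle to finite dimensional behavior of the optimal value. When both problems are feasible, the positive tolerances that admit equalizers on both sides form a rectangle, so breakpoints accumulate at no more than two points of a line in the open quadrant. Strict feasibility at a single point gives the same structure for coercive costs. It also gives a sharp Hölder error bound for measures of bounded mass, which estimates the error of the relaxed cutting plane algorithm on a solvable problem whenever the algorithm stops.

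We have not addressed termination of the algorithm. The structure of the value function for higher dimensional index sets under Slater's condition is also left open.
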